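# The Price of Unmatched Logs: Minimax Rates for Auditing Model Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniqueness of a model in an ecosystem can be measured by the mean absolute residual left after projecting its responses onto the convex hull of its peers. Under regularity conditions, this score can be estimated at the root-$n$ rate from matched queries. It cannot be identified from logs that miss part of the input space. We study the case in between, where logs cover the whole space but different models see different inputs.

We consider a fixed number $N\ge4$ of bounded, deterministic, $s$-Hölder models on $[0,1]^D$, with $0<s\le1$, $D\ge6s$ and a uniform reference design. Each log has $n$ records. For every logging pattern in which no log records all models, we determine the minimax rates for detecting uniqueness and for estimating it, both from uniformly sampled logs and from logs with unknown densities close to uniform. Three of the four rates are sharp up to constants, and their exponents depend on the pattern through two covering numbers. Detection is always polynomially easier than estimation. The fourth rate, for estimation under unknown densities, is $n^{-s/(2D)}e^{-\Theta(\sqrt{\log n})}$. There the scalar score is harder to learn than all the models themselves, even when the logs are matched.

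## Introduction

An auditor often has records of past traffic but no way to query the models. In an A/B test each input reaches one model. In a side-by-side comparison it reaches two. A vendor may have evaluated a new model on inputs that none of its peers has seen.

Lei You [1] defines uniqueness through the peer-inexpressible residual (PIER) and gives a root-$n$ estimator for matched samples. The same paper argues that matching is necessary, by constructing two ecosystems with identical logs and different scores. Those ecosystems differ only on a region that no log visits, so the obstruction is missing coverage. With full coverage, the law of a log determines each deterministic response that it records, and the score is identified. What matching is worth then becomes a question about finite samples.

We answer this question for Hölder responses, which include the Lipschitz responses used in the design error bound of [1]. Our lower bounds show how far any audit can go without matching, and explicit procedures attain them.

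Combining samples that record different variables is the subject of statistical matching [2]. Berrett [3] treats efficient estimation when complete records are also available. Bullins, Hazan and Koren [4] show that squared and absolute losses behave differently when few attributes are observed together. Krieg, Novak and Sonnleitner [5] give optimal rates for recovering and integrating a single function from noiseless random samples. In white noise, an $L^1$ norm can be estimated only logarithmically faster than the function itself [6]. None of these results gives the rates below, which concern a joint functional of several exactly observed functions.

Several of our tools come from earlier work. Second-order corrections to pilot estimates go back to [7, 8]. Close design points and local moment matching determine the rates for variance estimation in [9]. The closest work on unknown designs is that of Aronow and Lopatto [10], who match density-weighted moments for variance estimation under a rough design. Our extrapolation to zero sampling density follows the idea of Wu and Yang [11], and our score estimator uses the multilevel principle [12].

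The Results section states the rates and their consequences. The Methods section defines the procedures. Appendices A and B prove the upper and lower bounds.

## Results

### Logs with Full Coverage

**Notation.** A point $x\in[0,1]^D$ represents an input together with its dose. The fitting and evaluation designs are both uniform, and all integrals and $L^p$ norms refer to this measure. Model $0$ is the target and models $1,\dots,N-1$ are its peers. The responses $Y=(Y_0,\dots,Y_{N-1})$ satisfy
$$|Y_j(x)|\le1,\qquad |Y_j(x)-Y_j(x')|\le\|x-x'\|_\infty^s .$$
For $w$ in the simplex of peer weights, put
$$v=v(w)=(1,-w),\qquad R_w=v\cdot Y,\qquad L(w)=\|R_w\|_2^2.$$
If $w^*$ minimises $L$, then $R^*=R_{w^*}$ is the PIER and $\mathcal U=\|R^*\|_1$ is the uniqueness score. The residual is unique even when $w^*$ is not.

A *logging pattern* $\mathcal S$ is a family of sets of models that together contain every model. Log $S\in\mathcal S$ has $n$ independent records $(X,(Y_j(X))_{j\in S})$, where $X$ has density $q_S$. Different logs are independent. The logs are *uniform* if every $q_S$ is known to equal $1$. They have *unknown densities* if we know only that $|q_S-1|\le\lambda$, for a fixed $\lambda\in(0,1)$.

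The *estimation risk* is $\inf_{\widehat{\mathcal U}}\sup\mathbb E|\widehat{\mathcal U}-\mathcal U|$. The *detection radius* is the infimum of the $\gamma>0$ for which some test of $\mathcal U=0$ against $\mathcal U\ge\gamma$ has worst-case error probabilities summing to at most $1/3$. Worst cases are taken over all admissible responses and densities. Constants $c,C>0$ depend only on $N,D,s,\lambda$.

### Two Covering Numbers Determine the Rates

Let $\rho$ be the least number of logs that together contain all models. Let $\tau=1$ if every pair of models appears together in some log, and $\tau=2$ otherwise. Write $\alpha=s/D$ and
$$\varepsilon_n(\kappa)=n^{-\alpha\kappa/(\kappa-1)},\qquad \kappa>1.$$
This quantity increases with $\kappa$.

**Theorem 1.** *Let $N\ge4$, $0<s\le1$ and $D\ge6s$. For every pattern with $\rho\ge2$ and all large $n$, the following rates hold up to constant factors.*

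| | Uniform logs | Unknown densities |
|---|---|---|
| Detection radius | $\varepsilon_n(\min\{\rho,\tau+4\alpha\})$ | $\varepsilon_n(\rho)$ |
| Estimation risk | $\varepsilon_n(\max\{\rho,\tau+2\alpha\})$ | $n^{-\alpha/2}e^{-\Theta(\sqrt{\log n})}$ |

*The last entry means that the risk lies between $n^{-\alpha/2}e^{-C\sqrt{\log n}}$ and $n^{-\alpha/2}e^{-c\sqrt{\log n}}$. It also holds when $\rho=1$.*

### Detection Is Polynomially Easier Than Estimation

For Lipschitz responses and uniform logs, the theorem gives these examples.

| Pattern | Detection | Estimation |
|---|---|---|
| One log per model | $n^{-\frac1D-\frac1{D+4}}$ | $n^{-\frac1D-\frac1{(N-1)D}}$ |
| One log per pair of models | $n^{-\frac1D-\frac14}$ | $n^{-\frac1D-\frac1{(\lceil N/2\rceil-1)D}}$ |
| One log for the target, one for all peers | $n^{-\frac2D}$ | $n^{-\frac1D-\frac1{D+2}}$ |
| One log per set of $N-1$ models | $n^{-\frac1D-\frac14}$ | $n^{-\frac2D}$ |

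The last row shows that omitting even one model from each record brings a curse of dimensionality to estimation.

In the one-dimensional noisy linear model of [1], detection and estimation cost the same. Here they separate for every pattern with $\rho\ge2$. Whether $\mathcal U$ vanishes depends only on pairwise inner products. Its value depends on all responses jointly, and fine joint behaviour is visible only where records from $\rho$ logs nearly coincide. When $\rho=\tau=2$, the harder step is learning the projection weights, which produces the exponent in the third row.

### Unknown Densities Make the Score Harder Than the Models

Every model can be reconstructed to $L^2$ error $O(n^{-\alpha})$ without knowing the densities (Lemma 2). Yet the score can then be estimated only to error $n^{-\alpha/2-o(1)}$.

The loss comes from fitting in $L^2$ and evaluating in $L^1$. If two peers are $\sqrt\delta$ apart, an uncertainty of $\delta$ in one inner product can change their weights by a constant. This changes the score by order $\sqrt\delta$. Matching the logs does not remove the effect.

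## Discussion

Coverage, matching and control of the sampling distribution play separate roles. Coverage gives identification. In the setting studied here, root-$n$ estimation also needs both matching and control of the distribution. An operator who needs only to detect departures from exact redundancy can do much better: uniform pairwise logs give a rate faster than $n^{-1/4}$ in every dimension covered by the theorem.

These are worst-case results for a fixed number of deterministic models and logs of equal size. We have not optimised the dependence of the constants on $N$. The lower bounds for unknown densities use densities with no smoothness. The cases $s>1$ and $D<6s$, and the constant multiplying $\sqrt{\log n}$, are not settled here.

## Methods

### Conventions and Pilot Estimates

Put $\eta=n^{-\alpha}$. A *grid of size $M\approx t$* partitions a cube into $M$ congruent cells, where $M$ is the least power of $2^D$ that is at least $t$. Each $Y_j$ oscillates by at most $M^{-\alpha}$ on a cell. We write $P$ for averaging over cells.

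Split each log into four equal batches. To obtain a Poisson process from a set of records, take a Poisson number of them, with mean half the number available. If too few are available, output $0$. All score estimates are clipped to $[0,2]$. The failure event has superpolynomially small probability, so we ignore it below.

From batch 1 of a log containing $j$, define
$$\widehat Y_j(x)=\min\Big\{1,\ \min_k\big[Y_j(X_k)+\|x-X_k\|_\infty^s\big]\Big\},\qquad e_j=Y_j-\widehat Y_j .$$
The error $e_j$ can be computed at every record of model $j$.

### The Corrected Loss

Suppose the logs are uniform. Let $I_j(g)$ be the average of $e_jg$ over batch 2 of a fixed log containing $j$.

If $\tau=1$, let $G_{ij}$ be the average of $e_ie_j$ over batch 2 of a log containing both models. If $\tau=2$, use a grid of size $M\approx n^{(2+4\alpha)/(1+4\alpha)}$ and let $G_{ij}$ be the average of
$$M\,e_i(X)e_j(X')\,\mathbb 1\{X,X'\text{ lie in the same cell}\}.$$
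Here $X$ ranges over batch 2 of a log containing $i$, and $X'$ over batch 3 of a log containing $j$. Set
$$\widehat L(w)=\|v\cdot\widehat Y\|_2^2+2\sum_jv_jI_j(v\cdot\widehat Y)+\sum_{i,j}v_iv_jG_{ij}.$$

### Collision Averages

Fix logs $S_1,\dots,S_\rho$ that cover all models, and choose $k(j)$ with $j\in S_{k(j)}$. Take a uniform Poisson process of intensity $cn$ from each of these logs. On a grid with $M\ge n$ cells, call a cell *full* if all $\rho$ processes meet it. Cells are full independently, and the expected number of full cells is
$$m=M(1-e^{-cn/M})^\rho\asymp n^\rho/M^{\rho-1}.\tag{1}$$

In each full cell $Q$, choose one point $X_{Q,k}$ at random from each process. These points are independent and uniform in $Q$. Put $\widetilde Y_Q=(Y_j(X_{Q,k(j)}))_j$, and define $\widetilde e_Q$ in the same way. For functions $\Psi_Q$ of the chosen points, let $\mathbb A[\Psi]=m^{-1}\sum_{Q\text{ full}}\Psi_Q$. Then
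$$\mathbb E\,\mathbb A[\Psi]=\frac1M\sum_Q\mathbb E\Psi_Q,\qquad \operatorname{Var}\mathbb A[\Psi]\le\frac1{mM}\sum_Q\mathbb E\Psi_Q^2,\tag{2}$$
where the expectations on the right are over independent uniform points of $Q$.

### Estimating the Score from Uniform Logs

If $\rho>\tau$, let $\widehat w$ minimise $\widehat L$. If $\rho=\tau=2$, form collision averages from batch 3 with $M\approx n^{(2+2\alpha)/(1+2\alpha)}$, and define the bilinear form
$$\widehat B(v,d)=\langle v\cdot\widehat Y,d\cdot\widehat Y\rangle+\sum_jd_jI_j(v\cdot\widehat Y)+\mathbb A\big[(v\cdot\widetilde e)(d\cdot\widetilde Y)\big].$$
Choose $\widehat v=v(\widehat w)$ so that $\widehat B(\widehat v,v(w)-\widehat v)\ge0$ for all $w$. Such a point exists because a variational inequality for a continuous map on a compact convex subset of $\mathbb R^N$ has a solution [13].

Let $H_b(z)=|z|$ for $|z|\ge b$, and $H_b(z)=z^2/(2b)+b/2$ otherwise. Put $b_\ell=2^\ell\varepsilon_n(\rho)$ for $0\le\ell\le J$, where $b_J\in[1,2)$. Let $\psi_\ell=H_{b_\ell}-H_{b_{\ell+1}}$ for $\ell<J$, and $\psi_J=H_{b_J}$. The estimator is
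$$\widehat{\mathcal U}=\sum_{\ell=0}^J\mathbb A_\ell\big[\psi_\ell(v(\widehat w)\cdot\widetilde Y)\big],\tag{3}$$
where $\mathbb A_\ell$ uses batch 4 and a grid of size $M_\ell\approx\max\{n,\ n^{\rho/(\rho-1)}2^{-5\ell/2}\}$.

### Auditing with Unknown Densities

The *collision test* accepts redundancy if some $w$ satisfies
$$\Big|\sum_jv_jY_j(x_{k(j)})\Big|\le2\max_{k,k'}\|x_k-x_{k'}\|_\infty^s\tag{4}$$
for every choice of one logged input $x_k$ from each $S_k$. This is a linear feasibility problem.

For estimation, put $K=\lceil\sqrt{\log n}\rceil$ and use a grid of size $M\approx ne^{K/5}$. Split batch 2 of a log $S\ni j$ to obtain independent Poisson processes $\Pi_0,\dots,\Pi_K$ of intensity $n'q_S$, where $n'\asymp n/K$. Define
$$W_Q=\sum_{l=0}^K\prod_{k=1}^l\Big(1-\frac M{n'}\,|\Pi_k\cap Q|\Big),\qquad T_{ij}=\frac1{n'}\sum_QW_Q\sum_{X\in\Pi_0\cap Q}\widehat Y_i(X)e_j(X).$$
Let $\check w$ minimise $\check L(w)=\|v\cdot\widehat Y\|_2^2+2\sum_{i,j}v_iv_jT_{ij}$, and output $\check{\mathcal U}=\|v(\check w)\cdot\widehat Y\|_1$.

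## Appendix A. Upper Bounds

The assumptions of Theorem 1 hold throughout both appendices. Propositions 7 and 11 also allow $\rho=1$. When $\rho\ge2$, either $\rho>\tau$ or $\rho=\tau=2$.

### A.1 Preliminaries

Since $\alpha\le1/6$,
$$\eta n^{-1/2}\le n^{-4\alpha}=\varepsilon_n(2)^2,\qquad n^{-2/3}\le\varepsilon_n(2)^2.\tag{5}$$
Optimality of $w^*$ gives $\langle R^*,R_w-R^*\rangle\ge0$ for every $w$. Hence
$$\big|\,\|R_w\|_1-\mathcal U\,\big|^2\le\|R_w-R^*\|_2^2\le L(w)-L(w^*).\tag{6}$$
If $w$ minimises an estimate of $L$, the right side is at most twice the uniform error of that estimate.

**Lemma 2 (Pilots).** *For all admissible densities, $e_j$ is $s$-Hölder with constant $2$, and $\mathbb Ee_j(x)^4\le C\eta^4$ for every $x$.*

*Proof.* The pilot is a minimum of functions with Hölder constant $1$. If $r(x)$ is the distance from $x$ to the nearest input of the batch, then $0\le\widehat Y_j(x)-Y_j(x)\le2r(x)^s$. The density is bounded below, so $\mathbb P(r(x)>u)\le e^{-cnu^D}$. Integrating this tail proves the claim. ∎

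By Cauchy–Schwarz, $\mathbb E[e_i(x)^2e_j(x')^2]\le C\eta^4$ for all $i,j,x,x'$.

### A.2 Detection from Uniform Logs

**Proposition 3 (Corrected loss).** *For uniform logs, there are random variables $\Delta_1,\Delta_2\ge0$ such that, for all $w$,*
$$|\widehat L(w)-L(w)|\le\Delta_1\|R_w\|_2+\Delta_2,\qquad \mathbb E\Delta_1\le C\eta n^{-1/2},\quad\mathbb E\Delta_2\le C\varepsilon_n(\tau+4\alpha)^2.$$
*The detection radius is at most $C\varepsilon_n(\tau+4\alpha)$.*

*Proof.* Put $\mathcal E_j(g)=I_j(g)-\langle e_j,g\rangle$. This is linear in $g$. Given the pilots, it is centred with variance at most $C\|e_jg\|_2^2/n$. Since $v\cdot\widehat Y=R_w-v\cdot e$,
$$\widehat L(w)-L(w)=2\sum_jv_j\mathcal E_j(R_w)-2\sum_{i,j}v_iv_j\mathcal E_j(e_i)+\sum_{i,j}v_iv_j\big(G_{ij}-\langle e_i,e_j\rangle\big).$$
Let $(\varphi_r)$ be an orthonormal basis of the span of the $Y_j$. It is deterministic and has at most $N$ elements. The first sum is bounded in absolute value by $\Delta_1\|R_w\|_2$, where
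$$\Delta_1=2\sum_j\Big(\sum_r\mathcal E_j(\varphi_r)^2\Big)^{1/2}.$$
Lemma 2 gives $\mathbb E\,\mathcal E_j(\varphi_r)^2\le C\eta^2/n$, which bounds $\mathbb E\Delta_1$.

Take $\Delta_2=\sum_{i,j}(2|\mathcal E_j(e_i)|+|G_{ij}-\langle e_i,e_j\rangle|)$. We have
$$\mathbb E|\mathcal E_j(e_i)|\le C\eta^2n^{-1/2}=C\varepsilon_n(1+4\alpha)^2.$$
The same bound holds for the error of $G_{ij}$ when $\tau=1$.

When $\tau=2$, the conditional mean of $G_{ij}$ is $\langle Pe_i,Pe_j\rangle$. Its bias therefore has size $|\langle e_i-Pe_i,e_j-Pe_j\rangle|\le4M^{-2\alpha}$. Two summands of $G_{ij}$ are conditionally independent unless they share a record, so its conditional variance is at most
$$\frac Cn\big(\|e_iPe_j\|_2^2+\|e_jPe_i\|_2^2\big)+\frac{CM}{n^2}\langle P(e_i^2),P(e_j^2)\rangle .$$
This has expectation at most $C\eta^4M/n^2$. For the chosen grid, both $M^{-2\alpha}$ and $\eta^2\sqrt M/n$ are of order $\varepsilon_n(2+4\alpha)^2$.

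For the test, put $\gamma=A\varepsilon_n(\tau+4\alpha)$ and reject when $\min_w\widehat L(w)>\gamma^2/2$. For a large constant $A$, Markov's inequality gives $\Delta_1\le\gamma/4$ and $\Delta_2<\gamma^2/4$ with probability at least $5/6$. Work on this event. If $\mathcal U=0$, then $\widehat L(w^*)\le\Delta_2$ and the test accepts. If $\mathcal U\ge\gamma$, then every $w$ has $\|R_w\|_2\ge\|R^*\|_2\ge\gamma$. Thus $\widehat L(w)\ge\frac34L(w)-\Delta_2>\gamma^2/2$ and the test rejects. ∎

### A.3 Estimation from Uniform Logs

**Proposition 4 (Weights).** *For uniform logs, $\mathbb E\|R_{\widehat w}-R^*\|_2\le C\varepsilon_n(\max\{\rho,\tau+2\alpha\})$.*

*Proof.* If $\rho>\tau$, then $\tau+4\alpha<\rho$. Proposition 3 and (5) give $\mathbb E\sup_w|\widehat L-L|\le C\varepsilon_n(\rho)^2$, and (6) proves the claim.

Now let $\rho=\tau=2$. Put $a=\varepsilon_n(2+2\alpha)$ and $B(v,d)=\langle v\cdot Y,d\cdot Y\rangle$. By (1), the chosen grid has $M^{-\alpha}\asymp\eta/\sqrt m\asymp a$. We claim that, whenever $\|v\|_1,\|d\|_1\le2$,
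$$|\widehat B(v,d)-B(v,d)|\le\Delta_1'\|d\cdot Y\|_2+\Delta_2',\qquad\mathbb E\Delta_1'\le Ca,\quad\mathbb E\Delta_2'\le Ca^2.\tag{7}$$

The second term of $\widehat B$ estimates $\langle v\cdot\widehat Y,d\cdot e\rangle$. Its uniform error has expectation at most $C\eta n^{-1/2}\le Ca^2$.

The third term estimates $\langle v\cdot e,d\cdot Y\rangle$. Given the pilots, on each cell both $\mathbb E[\widetilde e_i\widetilde Y_j]$ and $P(e_iY_j)$ equal $(Pe_i)(PY_j)+O(a^2)$. Its bias is therefore $O(a^2)$.

To bound its fluctuation, write $\widetilde Y=PY+(\widetilde Y-PY)$. By (2) and Lemma 2, the second part contributes at most $Ca\eta/\sqrt m\le Ca^2$ in expectation, uniformly in $v,d$. For the first part, expand $d\cdot PY$ in an orthonormal basis $(\varphi_r)$ of the span of the $PY_j$. The coefficient vector has Euclidean norm at most $\|d\cdot Y\|_2$. Each $\mathbb A[\widetilde e_i\varphi_r]$ has expected conditional variance at most $C\eta^2/m\le Ca^2$. Cauchy–Schwarz now gives (7).

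Take $d=\widehat v-v(w^*)$. Then $B(v(w^*),d)\ge0$ and $\widehat B(\widehat v,d)\le0$, so
$$\|d\cdot Y\|_2^2\le B(\widehat v,d)-\widehat B(\widehat v,d)\le\Delta_1'\|d\cdot Y\|_2+\Delta_2'.$$
Hence $\|R_{\widehat w}-R^*\|_2\le\Delta_1'+\sqrt{\Delta_2'}$, which has expectation at most $Ca$. ∎

**Proposition 5 (Score).** *For uniform logs, the estimator (3) has risk at most $C\varepsilon_n(\max\{\rho,\tau+2\alpha\})$.*

*Proof.* Condition on the first three batches, and put $R=R_{\widehat w}$ and $\varepsilon=\varepsilon_n(\rho)$. We have $\sum_\ell\psi_\ell=H_\varepsilon$ and $0\le H_\varepsilon(z)-|z|\le\varepsilon/2$. On $[-2,2]$, we also have $|\psi_\ell|\le2b_\ell$, and $\psi_\ell'$ is Lipschitz with constant $2/b_\ell$.

Let $Q$ be a cell of grid $\ell$ and let $X$ be uniform in $Q$. The variables $v(\widehat w)\cdot\widetilde Y_Q$ and $R(X)$ have the same mean, and both lie within $2M_\ell^{-\alpha}$ of it. Expand $\psi_\ell$ about that mean. The linear terms vanish in expectation. As an estimate of $\int\psi_\ell(R)$, term $\ell$ of (3) therefore has bias at most
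$$CM_\ell^{-2\alpha}/b_\ell\le C\varepsilon\,2^{(5\alpha-1)\ell}\le C\varepsilon\,2^{-\ell/6}.$$

By (1), $m_\ell\ge c\min\{n,2^{5\ell/2}\}$. By (2), the standard deviation of that term is at most
$$2b_\ell/\sqrt{m_\ell}\le C\big(\varepsilon\,2^{-\ell/4}+b_\ell n^{-1/2}\big).$$
Summing over $\ell$ gives $\mathbb E|\widehat{\mathcal U}-\|R\|_1|\le C(\varepsilon+n^{-1/2})\le C\varepsilon$. Proposition 4 and (6) complete the proof. ∎

### A.4 Unknown Densities

**Proposition 6 (Collision test).** *For all admissible densities, the collision test never rejects when $\mathcal U=0$. It rejects with probability at least $2/3$ when $\mathcal U\ge C\varepsilon_n(\rho)$.*

*Proof.* If $\mathcal U=0$, then $R^*\equiv0$, and the Hölder condition shows that $w^*$ satisfies (4). Conversely, if $w$ satisfies (4), then $|R_w|\le4M^{-\alpha}$ throughout every cell met by all $\rho$ logs, on any grid of size $M$.

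Each logging density is a mixture that gives weight $1-\lambda$ to the uniform density. Outside an event of probability $e^{-cn}$, the logs can thus be coupled to contain independent uniform Poisson processes of intensity $(1-\lambda)n/2$. Define full cells using these processes.

Use grids of size $M_\ell\approx n^{\rho/(\rho-1)}2^{-\ell}$ for $\ell_0\le\ell\le J$, where $J$ is the last index with $n^{\rho/(\rho-1)}2^{-J}\ge n$. By (1), $m_\ell\ge c2^\ell$ and $m_J\asymp n$. Cells are full independently with probability $p=m_\ell/M_\ell$, and $p\ge1-e^{-p}$. Their union can therefore be coupled to contain a uniform Poisson process of intensity $m_\ell$.

The ε-net theorem [14] states that, for a class of VC dimension $V$, with probability at least $1-1/k$, a sample of $k\ge2$ independent points meets every set in the class of probability at least $C_V(\log k)/k$. The sets $\{x:|v\cdot Y(x)|>u\}$ are preimages of unions of two half-spaces in $\mathbb R^N$, so their VC dimension is bounded in terms of $N$. Thus, with probability at least $1-C/m_\ell$, every $w$ satisfying (4) has
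$$\operatorname{vol}\{|R_w|>4M_\ell^{-\alpha}\}\le Cm_\ell^{-2/3}.$$
For a large constant $\ell_0$, this holds at all levels with probability at least $3/4$. Since $|R_w|\le2$, every such $w$ then satisfies
$$\mathcal U^2\le\|R_w\|_2^2\le16M_{\ell_0}^{-2\alpha}+C\sum_{\ell=\ell_0}^{J-1}M_{\ell+1}^{-2\alpha}m_\ell^{-2/3}+Cn^{-2/3}\le C\varepsilon_n(\rho)^2 .$$
The last step uses $2\alpha<2/3$ and (5). If $\mathcal U^2$ exceeds this bound, no $w$ satisfies (4). ∎

**Proposition 7 (Inverse-density correction).** *For unknown densities, $\check{\mathcal U}$ has risk at most $n^{-\alpha/2}e^{-c\sqrt{\log n}}$.*

*Proof.* Condition on the pilots and put $F=\widehat Y_ie_j$. This function is bounded by $2$ and has Hölder constant at most $4$. If $\bar q$ is the average of $q_S$ on $Q$, then
$$\mathbb EW_Q=\frac{1-(1-\bar q)^{K+1}}{\bar q},\qquad \mathbb EW_Q^2\le(K+1)^2(3M/n')^K=n^{1/5+o(1)}.$$
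Also $\int_QFq_S=\bar q\int_QF+O(M^{-1-\alpha})$. Hence
$$\Big|\mathbb ET_{ij}-\int F\Big|\le CM^{-\alpha}+\lambda^{K+1}\|F\|_1.$$
Different cells are independent. Within a cell, $(n')^{-1}\sum_{X\in\Pi_0\cap Q}F(X)$ is independent of $W_Q$ and has second moment at most $C/(n'M)$. Thus $\operatorname{Var}T_{ij}\le n^{-4/5+o(1)}$.

Averaging over the pilots gives $\mathbb E\|F\|_1\le C\eta$. The term $\|v\cdot e\|_2^2$ omitted from $\check L$ has expected supremum at most $C\eta^2$. Therefore
$$\mathbb E\sup_w|\check L-L|\le C\eta e^{-c\sqrt{\log n}}.$$
Apply (6). Replacing $Y$ by $\widehat Y$ in the final $L^1$ norm adds at most $C\eta$ to the risk. ∎

## Appendix B. Lower Bounds

### B.1 Common Ingredients

We use the method of two priors [15]. Suppose two priors induce laws of the logs within total variation $1/10$. Suppose also that, with probability $1-o(1)$, the score is at most $u$ under one and at least $u+\gamma$ under the other. Then the estimation risk is at least $c\gamma$. If $u=0$, the detection radius is at least $\gamma$.

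All grids in this appendix partition $[0,1/2]^D$. For a cell $Q$, let $\omega_Q$ be a rescaled translate of a fixed nonzero Lipschitz bump with values in $[0,1]$, supported inside the left half of $Q$. On a grid of size $M$, put $a=c_0M^{-\alpha}$. For bounded vectors $y_Q$, the function $a\sum_Qy_Q\omega_Q$ has Hölder constant at most $Cc_0$.

Our ecosystems have the form $Y^\circ+F$. The baseline $Y^\circ$ is common to both priors, and its supremum norm and Hölder constant are at most $1/2$. The perturbation $F$ is supported in $[0,2/3]^D$. Taking $c_0$ small makes every ecosystem admissible.

The *anchored baseline* gives the peers fixed nonzero bumps with disjoint supports in $[3/4,1]^D$, and makes the target their average. Let $\bar w$ be the uniform weights and $\Lambda(y)=v(\bar w)\cdot y$. Let $\mathbf 1_j$ be the $j$th coordinate vector, and let $u_j$ be its multiple with $\Lambda(u_j)=1$.

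**Lemma 8 (Anchoring).** *With the anchored baseline and $\max_j\|F_j\|_\infty\le b$, we have $\mathcal U=(1+O(b))\|\Lambda F\|_1$.*

*Proof.* Here $R_{\bar w}=\Lambda F$. Put $h=R_{\bar w}-R^*=\sum_{j\ge1}(w_j^*-\bar w_j)Y_j$. The disjoint bumps give $\|w^*-\bar w\|_1\le C\|h\|_2$. Since $\langle R^*,h\rangle\ge0$,
$$\|h\|_2^2\le\langle\Lambda F,h\rangle\le b\|w^*-\bar w\|_1\|\Lambda F\|_1\le Cb\|h\|_2\|\Lambda F\|_1 .$$
Thus $\|h\|_1\le\|h\|_2\le Cb\|\Lambda F\|_1$. ∎

Other baselines use three fixed, mutually orthogonal functions $r,\phi,\phi'$, with supremum norms and Hölder constants at most $1/4$. We require that $\min r>0$ and $\int\phi>0$. On $[0,2/3]^D$, we require that $r$ equals a constant $r_0$ and that $\phi,\phi'$ vanish.

To construct them, let $r$ equal $r_0$ and $2r_0$ on two small cubes in $[3/4,1]^D$. Let $\phi$ be twice a nonnegative bump in the first cube, minus a translate of that bump in the second. Define $\phi'$ in the same way, with disjoint support.

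### B.2 Hiding Information in Sparsely Visited Cells

A *type* is a pair $(q,y)\in[1-\lambda,1+\lambda]^{\mathcal S}\times\mathbb R^N$. A finitely supported law $\pi$ on types defines a prior as follows. Draw independent types $(q_Q,y_Q)$ for the cells and put $F=a\sum_Qy_Q\omega_Q$. Log $S$ has density $q_{Q,S}$ on the left half of $Q$, density $2-q_{Q,S}$ on the right half, and density $1$ outside the grid.

For a multi-index $\mathbf m\in\mathbb N_0^{\mathcal S}$, let $V(\mathbf m)$ be the union of the sets $S$ with $m_S>0$. Two laws *agree to order $K$* if they give the same expectation to $q^{\mathbf m}\Psi(y_{V(\mathbf m)})$ for every function $\Psi$ and every $|\mathbf m|\le K$.

**Lemma 9 (Local agreement).** *If two laws agree to order $K\ge1$ and $M\approx10(|\mathcal S|n)^{1+1/K}$, their priors induce laws of the logs within total variation $1/10$.*

*Proof.* The probability of each cell does not depend on the types. Condition on the assignment of records to cells or to the complement of the grid. Different cells are then independent, and records outside the grid have the same law under both priors.

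Consider a cell with at most $K$ records. Relative to a uniform position, a record of log $S$ has likelihood $q_S$ in the left half and $2-q_S$ in the right half. At fixed positions, the responses depend on the type only through $y_V$, where $V$ is the union of the logs with a record in the left half. Expanding the product of likelihoods gives monomials $q^{\mathbf m}$ with $|\mathbf m|\le K$ and $V(\mathbf m)\supseteq V$. The records in this cell therefore have the same law under both priors.

The probability that some cell has more than $K$ records is at most $M(|\mathcal S|n/M)^{K+1}\le10^{-K}$. ∎

**Proposition 10 (The covering bound).** *Each of the following is at least $c\varepsilon_n(\rho)$:*

1. *the estimation risk for uniform logs;*
2. *the detection radius for unknown densities;*
3. *the detection radius for uniform logs, if $\rho=\tau=2$.*

*Proof.* Use the anchored baseline and $K=\rho-1$, so that $a\asymp\varepsilon_n(\rho)$. Lemma 8 and the law of large numbers give $\mathcal U/a\to c_1\mathbb E_\pi|\Lambda(y)|$ in probability, for a constant $c_1>0$. If $\Lambda(y)=0$ almost surely, then $\mathcal U=0$ exactly. By the definition of $\rho$, each $V(\mathbf m)$ with $|\mathbf m|\le K$ misses some model $j(\mathbf m)$. In each case we construct two laws that agree to order $K$.

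*Part 1.* Take $q\equiv1$ and $y=\sum_j\xi_ju_j-u_0$. Under one law $\xi$ is uniform on the even-weight vectors of $\{0,1\}^N$, and under the other it is uniform on the odd-weight vectors. All proper marginals agree. Since
$$|\Lambda(y)|=\sum_j\xi_j-1+2\cdot\mathbb 1\{\xi=0\},$$
the two values of $\mathbb E|\Lambda(y)|$ differ by $2^{2-N}$.

*Part 2.* Take a product grid in $[1-\lambda,1+\lambda]^{\mathcal S}$ with $\rho$ values on each axis. The monomials of degree at most $K$ are linearly independent on it. Hence there are signed measures $\mu_{\mathbf m}$ on this grid with
$$\int q^{\mathbf m'}d\mu_{\mathbf m}=\mathbb 1\{\mathbf m'=\mathbf m\}\qquad(|\mathbf m|,|\mathbf m'|\le K).$$
Define
$$\mu=\sum_{|\mathbf m|\le K}\mu_{\mathbf m}\otimes\delta_{u_0-u_{j(\mathbf m)}},$$
and let $\delta_*$ be the point mass at the type with $q\equiv1$ and $y=u_0$. The vectors $u_0-u_{j(\mathbf m)}$ and $u_0$ coincide on $V(\mathbf m)$. Thus $\mu$ and $\delta_*$ give the same integral to every $q^{\mathbf m}\Psi(y_{V(\mathbf m)})$ with $|\mathbf m|\le K$. In particular, they have the same total mass.

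Write $\mu=\mu_+-\mu_-$ for the Jordan decomposition. After division by their common mass, $\mu_+$ and $\mu_-+\delta_*$ are probability laws that agree to order $K$. The first has $\Lambda(y)=0$ almost surely. The second has $\Lambda(y)=1$ with positive probability.

*Part 3.* Choose models $i,j$ that share no log. Take $q\equiv1$ and $y=\zeta(u_j\pm u_i)$, with $\zeta$ a uniform sign. The two laws agree to order $1$, and $|\Lambda(y)|$ equals $2$ under one and $0$ under the other. ∎

**Proposition 11 (The square-root loss).** *For unknown densities and every pattern, the estimation risk is at least $n^{-\alpha/2}e^{-C\sqrt{\log n}}$.*

*Proof.* Let $K=\lceil\sqrt{\log n}\rceil$. Lagrange interpolation at $K+1$ equally spaced points spanning $[1-\lambda,1+\lambda]$ gives a signed measure $\nu$ with $\int p\,d\nu=p(0)$ for all polynomials $p$ of degree at most $K$. Its total absolute mass satisfies
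$$1\le\|\nu\|\le\sum_{k=0}^K\frac{2^K}{(2\lambda/K)^Kk!(K-k)!}\le(2e/\lambda)^K.$$

Draw $z$ from $|\nu|/\|\nu\|$, set $q_S=z$ for all $S$, and set $y=\pm\operatorname{sign}(\nu\{z\})\,\mathbf 1_1$. The choice of $\pm$ defines the two laws. For $1\le|\mathbf m|\le K$, their expectations of $q^{\mathbf m}\Psi(y_{V(\mathbf m)})$ differ by a multiple of $\int z^{|\mathbf m|}d\nu=0$. For $\mathbf m=0$ the function is constant. So Lemma 9 applies, with $M\le Cne^{\sqrt{\log n}}$.

Put $\delta=a/\|\nu\|$. Then $\delta\ge n^{-\alpha}e^{-C\sqrt{\log n}}$ and $a^2=o(\delta)$. Use the ecosystem
$$Y_0=r,\qquad Y_1=\sqrt\delta\,\phi+F_1,\qquad Y_j=0\quad(j\ge2).$$
The mean of $y_1$ is $\pm1/\|\nu\|$, and $\|\nu\|=o(\sqrt M)$. Chebyshev's inequality gives $\int F_1=\pm c_1\delta(1+o_{\mathbb P}(1))$. Hence
$$\langle Y_0,Y_1\rangle=\pm r_0c_1\delta(1+o_{\mathbb P}(1)),\qquad\|Y_1\|_2^2=\delta\|\phi\|_2^2(1+o(1)).$$
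The weight $w_1^*$ is the ratio of these quantities, clipped to $[0,1]$. With probability $1-o(1)$, it is $0$ under one prior and at least $c$ under the other.

For large $n$ the residual is positive everywhere, so
$$\mathcal U=\int r-w_1^*\Big(\sqrt\delta\int\phi+\int F_1\Big).$$
The scores under the two priors are therefore separated by $c\sqrt\delta$. ∎

### B.3 Masking with Deterministic Responses

In the remaining bounds, some cells contain enough records to reveal the perturbation. We mask it with a random Hölder function. Responses are exact, so a nearby record can reveal a mask that varies at only one scale. We therefore use many scales.

Take nested grids of sizes $M_k=2^{kD}M_0$ for $0\le k\le J$, with $M_0\approx n$ and $M_J=M$. For a cell $Q$, let $Q^*$ be the concentric cube with three times its side. Let $\chi_Q$ be a rescaled translate of a fixed Lipschitz function that equals $1$ on $Q$ and vanishes outside $Q^*$.

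Given a subspace $\mathcal V\subseteq\mathbb R^N$, let the $Z_Q$ be independent with density $\beta^4$ on $\mathcal V$, where $\beta\ge0$ is even, smooth and compactly supported. With independent uniform signs $\zeta_Q$, define
$$Z=\sum_{k=0}^Jt_k\sum_{Q\text{ in grid }k}Z_Q\chi_Q,\qquad t_k=c_0\eta\,2^{-kD/5},\qquad f=a\sum_{Q\text{ in grid }J}\zeta_Q\omega_Q .$$
Level $k$ of $Z$ has Hölder constant at most $Ct_kM_k^\alpha\le Cc_02^{-kD(1/5-\alpha)}$. These constants sum to at most $Cc_0$. Also $\|Z\|_\infty\le C\eta$.

Fix a set $T$ of $\tau$ models. If $\tau=2$, choose two models that share no log. Let $y^+,y^-$ be fixed vectors supported on $T$. If $\tau=2$, require that $|y_l^+|=|y_l^-|$ for every $l$.

**Lemma 12 (Masking).** *Assume one of the following:*

- *(A) $\rho>\tau$, $\mathcal V=\ker\Lambda$ and $p=4$;*
- *(B) $\tau=2$, $T=\{i,j\}$, $\mathcal V=\mathbb R\mathbf 1_j$ and $p=2$.*

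*Put $\kappa=\tau+p\alpha$ and $M\approx An^{\kappa/(\kappa-1)}$, with $A$ a large constant, so that $a\asymp\varepsilon_n(\kappa)$. Then the priors $Y=Y^\circ+Z+fy^\pm$ induce laws of uniform logs within total variation $1/10$.*

*Proof.* Write $d_H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. This is subadditive over products, and $d_H$ bounds total variation.

*Two shift bounds.* Let $\theta\in\mathcal V$ and let $\zeta$ be an independent uniform sign. Identifying variables with their laws, we have
$$d_H^2(Z_Q+\theta,Z_Q)\le C|\theta|^2,\qquad d_H^2(Z_Q+\zeta\theta,Z_Q)\le C|\theta|^4.\tag{8}$$
We may assume $|\theta|\le1$. The first bound holds because $\beta^2$ is Lipschitz with compact support. For the second, the Hessian of $\beta^4$ is $O(\beta^2)$, so the difference $\Delta$ of the two densities satisfies $|\Delta|\le C|\theta|^2(\beta+|\theta|)^2$. The Hellinger integrand is at most $\min\{|\Delta|,\Delta^2/\beta^4\}$. Considering $\beta<|\theta|$ and $\beta\ge|\theta|$ separately bounds it by $C|\theta|^4$. Its support is bounded, which proves (8).

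*Separating the cells.* Except with probability $CM(n/M)^{\tau+1}$, no finest cell $Q$ has more than $\tau$ records in $Q^*$. This probability is $o(1)$ because $\kappa<\tau+1$. Condition on inputs with this property.

Call a finest cell *critical* if it contains exactly $\tau$ records. For a critical $Q$, let $k(Q)$ be the least $k$ for which its ancestor $Q_k$ in grid $k$ has no further records in $Q_k^*$. Such a $k\le J$ exists. Select the variable $Z_{Q_{k(Q)}}$. It affects only the records in $Q$, and it enters each of them with coefficient $t_{k(Q)}$. In particular, different critical cells select different variables.

Condition on all unselected mask variables. The responses in different finest cells are now independent, and those outside the grid are fixed.

*One cell.* If the records of a cell fail to observe some model of $T$, their laws under the two priors coincide. For $\tau=2$ this uses the symmetry of $\zeta_Q$. This case includes every noncritical cell. In each remaining cell, every model of $T$ is observed exactly once. Write $t=t_{k(Q)}$ and let $Z'$ be the selected variable. After known terms are subtracted, the data are the observed coordinates of
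$$tZ'+a\zeta_Qz^\pm .$$
Here $z^\pm$ is supported on $T$, and $z_l^\pm$ equals $y_l^\pm$ times the value of $\omega_Q$ at the record of model $l$.

In case (A), some coordinate is unobserved because $\rho>\tau$. Change that coordinate of $z^\pm$ by a bounded amount to put $z^\pm$ in $\ker\Lambda$. This does not change the data. The second bound in (8) and the triangle inequality give $d_H^2\le C(a/t)^4$.

In case (B), we may replace $\zeta_Q$ by $-\zeta_Q$ under one prior, and so assume $z_i^+=z_i^-$. Given $\zeta_Q$, the laws then differ by a shift of size $O(a)$ along $\mathcal V$. The first bound in (8) gives $d_H^2\le C(a/t)^2$.

*Summing over cells.* The expected number of $\tau$-tuples of records that share a finest cell is at most $CM(n/M)^\tau$. Given such a tuple, $k(Q)=k\ge1$ requires another record in $Q_{k-1}^*$. This has probability at most $Cn/M_{k-1}\le C2^{-kD}$. The expected sum of the squared Hellinger distances is therefore at most
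$$CM\Big(\frac nM\Big)^\tau\sum_{k\ge0}2^{-kD}\Big(\frac a{t_k}\Big)^p\le CM\Big(\frac nM\Big)^{\tau+p\alpha}\le CA^{1-\kappa},$$
where the series converges because $p<5$. The total variation is at most $o(1)+(CA^{1-\kappa})^{1/2}$, which is below $1/10$ for large $A$. ∎

**Proposition 13 (Detection under masking).** *If $\rho>\tau$, the detection radius for uniform logs is at least $c\varepsilon_n(\tau+4\alpha)$.*

*Proof.* Apply Lemma 12(A) with the anchored baseline. For $\tau=1$, take $T=\{0\}$, $y^-=0$ and $y^+=u_0$. For $\tau=2$, take $T=\{i,j\}$ and $y^\pm=u_j\pm u_i$. The perturbation satisfies $\Lambda(Z+fy^\pm)=f\Lambda(y^\pm)$. By Lemma 8, $\mathcal U=0$ under the minus prior and $\mathcal U\ge ca$ under the plus prior. ∎

**Proposition 14 (The cost of learning the weights).** *If $\tau=2$, the estimation risk for uniform logs is at least $c\varepsilon_n(2+2\alpha)$.*

*Proof.* Choose models $i,j$ that share no log, with $i$ a peer. Let $l=j$ if $j$ is a peer, and otherwise let $l$ be any peer other than $i$. For a large constant $\Gamma$, take
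$$Y_0^\circ=r+\phi'/2,\qquad Y_l^\circ=\phi',\qquad Y_i^\circ=\Gamma a\phi,$$
and let all other peers be zero. There is at least one other peer because $N\ge4$. Thus $(w_i,w_l)$ ranges over the triangle $w_i,w_l\ge0$, $w_i+w_l\le1$.

Apply Lemma 12(B) with $y^\pm=\mathbf 1_j\pm\mathbf 1_i$, so that $a\asymp\varepsilon_n(2+2\alpha)$. Let $Z_j$ be coordinate $j$ of the mask and put $g=Z_j+f$. Then
$$R_w=r+(\tfrac12-w_l)\phi'-w_i\Gamma a\phi+v_jg\mp w_if,$$
where $v_j=1$ if $j=0$, and $v_j=-w_l$ otherwise.

We have $\|f\|_2^2=c_2a^2$ for a constant $c_2>0$, and $\|g\|_\infty\le C\eta$. The variables $\int g$, $\int f$ and $\langle Z_j,f\rangle$ are centred, with standard deviations at most $C\eta n^{-1/2}$. By (5) they are $o_{\mathbb P}(a^2)$. Using orthogonality and the supports of $\phi,\phi'$, we obtain
$$L(w)=\|r\|_2^2+(\tfrac12-w_l)^2\|\phi'\|_2^2+v_j^2\|g\|_2^2+a^2\big[(\Gamma^2\|\phi\|_2^2+c_2)w_i^2\mp2c_2v_jw_i\big]+E(w),$$
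where $E$ is a quadratic polynomial whose coefficients are $o_{\mathbb P}(a^2)$.

Minimise this expression over the square $[0,1]^2$. With probability $1-o(1)$, its derivative in $w_l$ is $2(w_l-\frac12)\|\phi'\|_2^2+O(\eta^2)$. A minimiser therefore has $w_l=\frac12+O(\eta^2)$, and $v_j$ tends to $\bar v\in\{1,-\frac12\}$. Minimising in $w_i$ gives
$$w_i=\Big(\frac{\pm c_2\bar v}{\Gamma^2\|\phi\|_2^2+c_2}\Big)_++o_{\mathbb P}(1).$$
For large $\Gamma$ the limit is at most $1/4$. The minimiser then lies in the triangle, so it gives the projection weights. Thus $w_i^*$ tends to $0$ under one prior and to a positive constant under the other.

The residual $R^*$ converges uniformly to $r$ in probability, so it is positive with probability $1-o(1)$. Since $\eta^2=o(a)$,
$$\mathcal U=\int R^*=\int r-w_i^*\,\Gamma a\int\phi+o_{\mathbb P}(a).$$
The scores under the two priors are separated by $ca$. ∎

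### B.4 Proof of Theorem 1

Each entry of the theorem follows from a pair of the preceding results.

| Problem | Upper bound | Lower bound |
|---|---|---|
| Detection, uniform logs, $\rho>\tau$ | Proposition 3 | Proposition 13 |
| Detection, uniform logs, $\rho=\tau=2$ | Proposition 6 | Proposition 10(3) |
| Estimation, uniform logs, $\rho>\tau$ | Proposition 5 | Proposition 10(1) |
| Estimation, uniform logs, $\rho=\tau=2$ | Proposition 5 | Proposition 14 |
| Detection, unknown densities | Proposition 6 | Proposition 10(2) |
| Estimation, unknown densities | Proposition 7 | Proposition 11 |

These cases cover every pattern in the statement. ∎
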